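\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\tK}{\widetilde{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Tensor Networks with Hidden Nodes]{Identifiability of Regular Tensor Networks with Hidden Nodes at Large Bond Dimension}
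\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a tensor determines the network that produced it when some nodes are hidden, that is, carry no physical index. Consider a diagram without parallel bonds in which each node has $\Delta\geq3$ legs and each set of two or more nodes has more than $\Delta$ outgoing legs. Suppose that all bond dimensions equal a sufficiently large $r$, that the physical dimensions are at least $r$, and that there are $N\leq r^{1/(10\Delta)}$ nodes. For generic cores, we prove that every representation of the resulting tensor with bond dimension $r$ and at most $N$ nodes of at most $\Delta$ legs has the same graph and, up to gauge, the same cores. The condition on outgoing legs is necessary. In particular, one fourth-order tensor can determine a network of $r^{\Omega(1)}$ third-order cores although all its matricizations have full rank. The theorem also gives the exact gate complexity of Haar-random circuits of two-qudit gates in the same range. These are uniqueness results and do not provide an efficient algorithm.
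\end{abstract}

\maketitle

\section{Introduction}

A tensor network stores a large tensor as the contraction of small cores along a graph. In a tensor train or a tensor ring, each core carries one index of the large tensor. Many other networks contain \emph{hidden} nodes, all of whose indices are summed over. Examples are the hierarchical Tucker format \cite{HK}, entanglement renormalization \cite{Vidal}, holographic networks \cite{Hayden}, and quantum circuits. Methods that search for a graph, such as \cite{BG,Hashemizadeh}, try to represent the target by a small network. Their output can be read as the true structure only if the smallest network is unique.

Chen, Lu and Zhang \cite{CLZ} proved that the loop of a generic tensor ring and the path of a generic tensor train can be recovered, under assumptions on the dimensions. They fix all but four (or three) indices and compare matricization ranks of the remaining tensor, and they leave general graphs as an open direction. Fixing an index makes its node hidden. On a ring the hidden nodes are matrices, which are absorbed by their neighbors. A hidden node with three or more legs cannot in general be absorbed without enlarging a core. This suggests asking how much a tensor with few indices, possibly only four, knows about a large network behind them.

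Existing uniqueness theory does not answer this question. The fundamental theorem for normal projected entangled pair states \cite{Molnar} concerns a given graph and needs partitions of it into regions whose physical indices determine their outgoing bonds. A network with few physical indices need not have such partitions. Fundamental theorems for several fixed architectures appear in \cite{Paez}, and the topology of a tree network is learned under a gap assumption in \cite{Cohen}. For networks with loops, even the number of independent parameters is difficult to determine. Bernardi, De Lazzari and Gesmundo \cite{BDG} give an upper bound and prove equality when all physical dimensions are large; see also \cite{YL}. Cheng \cite{Cheng} proves equality for a list of periodic lattices with a physical index at every node. For quantum circuits, Haferkamp et al.\ \cite{Haferkamp} use dimension bounds to show that a random qubit circuit cannot be shortened by more than a factor depending on its architecture, until its complexity saturates. Exact dimensions for three qubits are computed in \cite{ChaLee}, and \cite{MG} develops witnesses that exclude a prescribed architecture.

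In this work we prove a uniqueness theorem for networks with hidden nodes on an unknown graph. We assume that all nodes have the same number $\Delta$ of legs, that all bonds have the same large dimension $r$, that the physical dimensions are at least $r$, and that there are at most $r^{1/(10\Delta)}$ nodes. There is an evident obstruction: a group of nodes with at most $\Delta$ outgoing legs can be merged into one node. For graphs without parallel bonds, we show that it is the only one. In its absence, a generic tensor determines the graph and all cores up to gauge, among all networks of bond dimension $r$ with no more nodes and no larger degrees (Theorem~\ref{thm:main}). Neither planarity nor injectivity is assumed, and the hidden part may be much larger than its boundary. To our knowledge, no such theorem was known for general graphs with loops and hidden nodes. It implies that a random circuit in this range, with no two gates that can be merged, cannot be shortened by even one gate (Corollary~\ref{cor:circuit}). When the physical dimensions equal $r$, we also obtain the dimension expected in \cite{BDG} and a first-order stability bound (Theorem~\ref{thm:jac}).

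Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:approach} explains the method, and Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:conclusion} discusses their limits. The random matrix estimates are proved in Appendix~\ref{sec:deferred}.

\section{Problem Statement}\label{sec:problem}

We work over $\bC$. A property holds \emph{generically} if it holds on a nonempty Zariski open set. It then also holds for Lebesgue almost all real parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Cores and output tensors carry the Euclidean norm, and inner products are conjugate linear in the first argument.

\subsection{Tensor networks with hidden nodes}
A \emph{diagram} $G$ of order $d$ consists of a finite set $V$ of nodes, a finite set $E$ of bonds, and $d$ labelled physical legs. Each bond joins two distinct nodes, and each physical leg is attached to one node. Parallel bonds are allowed. The \emph{legs} of a node are its bonds and its physical legs, and their number is its \emph{degree}. A node without physical legs is \emph{hidden}. For $S\subseteq V$ put
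\[
\partial S=\#\{\text{physical legs at }S\}+\#\{\text{bonds between }S\text{ and }V\setminus S\}.
\]

Every bond has dimension $r$, and the physical leg $i$ has dimension $n_i$. The core $A_v$ at a node $v$ belongs to the space $\cU_v$ of tensors with one index for each leg of $v$. Contracting all bonds gives a multilinear map
\[
\varphi_G:\ \cU_G=\bigoplus_{v\in V}\cU_v\longrightarrow\cO=\bC^{n_1}\otimes\cdots\otimes\bC^{n_d}.
\]
The Zariski closure $\cX_G$ of its image is an irreducible variety.

If $\ell$ is a leg of a tensor space $\mathcal W$ and $h$ is a subspace of the corresponding factor, then $\mathcal W[\ell,h]$ denotes the tensor product of $h$ with all the other factors. We write $\mathcal W[\ell,b]$ when $h=\bC b$.

\subsection{Equivalent representations and reduced diagrams}
The tensor $\varphi_G(A)$ is unchanged if we apply $g\in\mathrm{SL}_r$ at one end of a bond and $(g^\top)^{-1}$ at the other. It is also unchanged if we rescale the cores by numbers whose product is one. These operations form the \emph{gauge group}. They include the analogous transformations with $g\in\mathrm{GL}_r$. Two representations $(G,A)$ and $(G',A')$ are \emph{equivalent} if an isomorphism $G\to G'$ that respects the labels of the physical legs, followed by a gauge transformation, carries $A$ to $A'$.

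Fix an integer $\Delta\geq3$ for the rest of the paper.

\begin{definition}
A diagram is \emph{reduced} if every node has degree $\Delta$, there are no parallel bonds, and
\begin{equation}\label{eq:reduced}
\partial S\geq\Delta+1\qquad\text{for all }S\subseteq V\text{ with }|S|\geq2 .
\end{equation}
\end{definition}

Two nodes of degree $\Delta$ joined by parallel bonds have at most $2\Delta-4$ outgoing legs. For $\Delta\in\{3,4\}$, parallel bonds are therefore already excluded by \eqref{eq:reduced}.

As an example, take the ladder with $k\geq2$ rungs and attach a physical leg at each of its four corners. A set of nodes that meets both rails has at least two outgoing legs along each rail. A nonempty set $S$ inside one rail has at least $2+|S|$. Thus the ladder is reduced, with $\Delta=3$ and $d=4$. For $k=2$ it is the four-node ring of \cite{CLZ}, and in general it has $2k-4$ hidden nodes.

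For a node $u$, the diagram $G-u$ is obtained by deleting $u$ with its physical legs and turning each bond of $u$ into a physical leg of its other endpoint. This does not change $\partial S$ for $S\subseteq V\setminus\{u\}$. Hence $G-u$ is reduced whenever $G$ is.

\subsection{Tasks and goals}
One can always enlarge a network, for instance by inserting an identity matrix on a bond. Uniqueness is therefore a question about networks of minimal size.

\begin{quote}
\emph{Let $T=\varphi_G(A)$, where $G$ has $N$ nodes of degree $\Delta$ and $A$ is generic. Must every representation of $T$ with at most $N$ nodes of degree at most $\Delta$ be equivalent to $(G,A)$?}
\end{quote}

The competing cores are not assumed to be generic. In particular, competing bond dimensions smaller than $r$ are covered by padding with zeros.

\section{Proposed Approach}\label{sec:approach}

Matricization ranks cannot answer this question.

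\begin{remark}\label{rem:ranks}
Let $G$ be reduced with $\Delta=3$, $d=4$, $N\geq3$, and all $n_i=r$. Suppose that two physical legs could be separated from the other two by cutting at most one leg. Both sides of the cut would have $\partial\leq3$, and one side has at least two nodes, contrary to \eqref{eq:reduced}. By Menger's theorem, two edge-disjoint paths join the two pairs. Choose cores that carry identity matrices along these paths and a fixed basis vector on all other legs. The resulting matricization has rank $r^2$. Consequently all matricizations of a generic tensor in $\cX_G$ have full rank, for every such $G$.
\end{remark}

We use tangent spaces instead. A dimension count reduces the problem to two reduced diagrams with $\cX_G=\cX_{G'}$. We then remove one node from both, in three steps.

\emph{Locating a node.} Let $u$ carry the physical leg $\ell$. Varying only $A_u$ sweeps out a linear subspace $L\subseteq\cX_G$ through $T$. We show that $L$ is spanned by the tangent vectors of $\cX_G$ at $T$ that have rank one across $\ell$. Thus $L$ is the same for both representations.

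\emph{Separating its bonds.} The space $L$ is a copy of $\cU_u$, but its tensor factorization is not yet known. Varying the other cores moves $L$ in the Grassmannian, and the velocities form a space of linear maps $L\to\cO/L$. Consider the variations of a neighbor of $u$ that are supported on one vector of the shared bond. They give about $r^{\Delta-1}$ independent velocities that vanish on a common subspace of codimension $r^{\Delta-1}$. We show that no other subspaces have this property. This determines the factorization.

\emph{Removing the node.} Once its bonds are separated, the core at $u$ can be cancelled from both representations. Its bonds become physical legs, its neighbors are no longer hidden, and we continue with $G-u$.

The first two steps are algebraic statements about generic cores, so it suffices to prove that they hold with positive probability for Gaussian cores. There, condition \eqref{eq:reduced} makes the relevant Gram matrices close to those of a network with only one or two nodes. The main difficulty is to pass from these approximations to an exact classification in the second step.

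\section{Analysis of the Approach}\label{sec:analysis}

\subsection{Identifiability in the noiseless case}

All results hold with a sufficiently large constant $r_0(\Delta)$ in the following assumption.

\begin{assumption}\label{asp}
The diagram $G$ is reduced and has $N$ nodes, and
\[
r\geq r_0(\Delta),\qquad 1\leq N\leq r^{1/(10\Delta)},\qquad \min_i n_i\geq r .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds, and let $A\in\cU_G$ be generic. Let $G'$ be any diagram with at most $N$ nodes, each of degree at most $\Delta$. If $A'\in\cU_{G'}$ satisfies $\varphi_{G'}(A')=\varphi_G(A)$, then $(G',A')$ is equivalent to $(G,A)$.
\end{theorem}

For networks of $3$-tensors, and for networks of $4$-tensors, this gives a complete criterion in the stated range.

\begin{corollary}\label{cor:iff}
Let $\Delta\in\{3,4\}$, let all $N$ nodes of $G$ have degree $\Delta$, and suppose that the inequalities in Assumption~\ref{asp} hold. The conclusion of Theorem~\ref{thm:main} holds for generic $A$ if and only if $G$ satisfies \eqref{eq:reduced}.
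\end{corollary}

A circuit of two-qudit gates in which no qudit is idle defines a diagram with $\Delta=4$. Its bonds are the wires between gates, and its physical legs are the inputs and outputs.

\begin{corollary}\label{cor:circuit}
Consider a circuit of $N\leq r^{1/40}$ independent Haar-random two-qudit gates on qudits of dimension $r\geq r_0(4)$. Suppose that no qudit is idle and no two gates are joined by two wires. Almost surely, every ancilla-free circuit of at most $N$ two-qudit gates that implements the same unitary exactly has $N$ gates and is equivalent to the given circuit as a tensor network.
\end{corollary}

Until the last step of the proof of Theorem~\ref{thm:main}, we take all $n_i=r$. We set
\[
D=r^\Delta,\qquad m=D/r,\qquad \eta=r^{-1/4},
\]
so that $N\eta\leq r^{-1/5}$. All $o(1)$ terms tend to zero as $r\to\infty$ at a rate depending only on $\Delta$.

\subsection{First-order robustness}

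Let $\Phi=r^{|E|/2}\varphi_G$. We call $A$ \emph{Gaussian} if the entries of all cores are independent centered circular complex Gaussians, those of $A_v$ having variance $r^{-\deg v}$. Then $\bE\|A_v\|^2=\bE\|\Phi(A)\|^2=1$. For $\delta\in\cU_w$, let $J_w\delta$ be the value of $\Phi$ when $A_w$ is replaced by $\delta$. The Jacobian of $\Phi$ at $A$ is $J\delta=\sum_wJ_w\delta_w$.

For an ordered pair $(w,x)$ of distinct nodes, put $\rho=r$ if they are adjacent and $\rho=1$ otherwise. We view elements of $\cU_w$ as matrices with $\rho$ columns and elements of $\cU_x$ as matrices with $\rho$ rows. Their contraction, or their tensor product if $\rho=1$, is then a matrix product. The tangent space $\fg_G(A)$ to the gauge orbit is spanned by the vectors
\begin{equation}\label{eq:gauge}
\delta_w=A_w\xi,\qquad\delta_x=-\xi A_x,\qquad \delta_z=0\quad(z\neq w,x),
\end{equation}
over all pairs $(w,x)$ and all $\xi\in\bC^{\rho\times\rho}$. It is contained in $\ker J$.

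\begin{theorem}\label{thm:jac}
Suppose that Assumption~\ref{asp} holds with all $n_i=r$. For Gaussian $A$, with probability at least $1-1/r$,
\begin{equation}\label{eq:jac}
\|J\delta\|^2\geq(1-r^{-1/5})\|\delta\|^2\qquad\text{for all }\delta\perp\fg_G(A).
\end{equation}
Moreover, $\ker J=\fg_G(A)$ for generic $A$, and
\begin{equation}\label{eq:dim}
\dim\cX_G=Nr^\Delta-|E|(r^2-1)-N+1 .
\end{equation}
\end{theorem}

Thus, to first order and modulo gauge, a perturbation of any core is visible in the tensor at essentially its full size, however far that core is from the physical legs.

We collect all the probabilistic input of the paper in one lemma, for which we need more notation. Fix a node $u$. For $w\neq u$ and $\delta\in\cU_w$, let $K_w\delta\in\operatorname{Hom}(\cU_u,\cO)$ be the map $J_u$ computed with $\delta$ in place of $A_w$. Equip this space of maps with
\[
\langle\tau',\tau\rangle=D^{-1}\tr(\tau'^*\tau),\qquad|\tau|^2=\langle\tau,\tau\rangle .
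\]
If $u$ has $s$ bonds, then $K_w\delta$ is $r^{s/2}$ times the tensor product of the identity on the physical legs of $u$ with the tensor $J_w\delta$ of the diagram $G-u$. Hence
\begin{equation}\label{eq:iso}
\text{the maps }K_w\text{ are the maps }J_w\text{ of }G-u\text{, followed by one common isometry.}
\end{equation}
For $Z\in\operatorname{End}(\cU_u)$ let $R_Z\tau=\tau Z$. For a bond $e$ of $u$, let $Z^{(e)}\in\bC^{r\times r}$ be $m^{-1}$ times the partial trace of $Z$ over all legs other than $e$. Define $Z_w\in\operatorname{End}(\cU_w)$ by
\[
Z_w=\begin{cases}(Z^{(e)})^\top\otimes I,&\text{if the bond $e$ joins $u$ and $w$},\\
D^{-1}(\tr Z)\,I,&\text{if $u$ and $w$ are not adjacent}.\end{cases}
\]
Finally, for a unit vector $b\in\bC^r$, let $B_{\ell,b}$ denote the operator $bb^*$ acting on the leg $\ell$.

\begin{lemma}\label{lem:est}
In the setting of Theorem~\ref{thm:jac}, the following hold simultaneously with probability at least $1-1/r$. For $G$ and for every diagram $G-u$:
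\begin{enumerate}
\item[(a)] $\|J_w^*J_w-I\|\leq\eta$ for all $w$, and for $w\neq x$,
\[
\bigl|\langle J_w\delta,J_x\delta'\rangle-\rho\tr(\delta^*A_w\delta'A_x^*)\bigr|\leq\eta\|\delta\|\|\delta'\| .
\]
\item[(b)] If the physical leg $\ell$ is not attached to $w$, then $\|B_{\ell,b}J_w\|^2\leq\eta$ for all unit vectors $b$.
\end{enumerate}
For $G$, every node $u$ and all $w,x\neq u$, with sums over an orthonormal basis of $\cU_w$:
\begin{enumerate}
\item[(c)] If $\delta\in\cU_w$ satisfies $\delta A_w^*=0$ in the convention for $(u,w)$, then $\|J_u^*(K_w\delta)\|_F\leq\eta\sqrt D\,\|\delta\|$.
\item[(d)] $\bigl\|\sum_\delta(K_w\delta)^*J_uJ_u^*(K_w\delta)\bigr\|\leq\eta^2D$.
\item[(e)] $\bigl\|\sum_\delta(K_w\delta)^*(K_w\delta)-DI\bigr\|\leq\eta D$.
\item[(f)] $\|K_w^*R_ZK_x-\mathbf 1_{w=x}Z_w\|_F\leq\eta\|Z\|_F$ for all $Z\in\operatorname{End}(\cU_u)$.
\end{enumerate}
\end{lemma}

We also need the classical fact that a generic core has no continuous symmetries other than scalings.

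\begin{lemma}\label{lem:stab}
Let $r>\Delta$ and let $a\in(\bC^r)^{\otimes\Delta}$ be generic. If $\sum_{\ell=1}^\Delta\xi_\ell\cdot a=0$, where the matrix $\xi_\ell$ acts on the leg $\ell$, then every $\xi_\ell$ is scalar. In particular, $a$ has rank $r$ across each leg.
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:deferred}.

\begin{remark}\label{rem:generic}
By Chevalley's theorem, a property of $A$ expressed by polynomial equations, Boolean operations and quantifiers over $\bC$ defines a constructible set. If such a set has positive Gaussian probability, it contains a nonempty Zariski open set. The equality $\ker J=\fg_G(A)$ and the conclusions of Lemmas~\ref{lem:node} and~\ref{lem:bond} below are properties of this kind. It is therefore enough to prove them when the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:stab} hold.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
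Orthogonality of $\delta$ to \eqref{eq:gauge} for all $\xi$ means that $A_w^*\delta_w=\delta_xA_x^*$. Hence
\[
\tr(\delta_w^*A_w\delta_xA_x^*)=\|A_w^*\delta_w\|_F^2\geq0 .
\]
By Lemma~\ref{lem:est}(a),
\[
\|J\delta\|^2\geq\|\delta\|^2-\eta\Bigl(\sum_w\|\delta_w\|\Bigr)^2\geq(1-N\eta)\|\delta\|^2 .
\]
This proves \eqref{eq:jac}, and on the same event it proves \eqref{eq:jac} for each $G-u$. By Remark~\ref{rem:generic}, $\ker J=\fg_G(A)$ generically. By Lemma~\ref{lem:stab}, no nonzero element of the Lie algebra of the gauge group annihilates a generic $A$. That Lie algebra has dimension $|E|(r^2-1)+N-1$. Since $\dim\cX_G$ is the generic rank of $J$, we obtain \eqref{eq:dim}.
\end{proof}

\subsection{Locating a node and separating its bonds}

Assumption~\ref{asp} is in force throughout this subsection.

\begin{lemma}\label{lem:node}
Let the physical leg $\ell$ be attached to $u$. For generic $A$ and all $b\neq0$,
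\[
\im J\cap\cO[\ell,b]=J_u\bigl(\cU_u[\ell,b]\bigr).
\]
In particular, $\im J_u$ is the sum over $b$ of the spaces $\im J\cap\cO[\ell,b]$.
\end{lemma}

\begin{proof}
Normalize $\|b\|=1$. The right side is contained in the left side, since $J_u$ commutes with operators on $\ell$. Let $\tau$ belong to the left side and be orthogonal to the right side. By \eqref{eq:jac}, $\tau=J\delta$ with $\|\delta\|\leq2\|\tau\|$. The vector $B_{\ell,b}J_u\delta_u$ belongs to the right side, so Lemma~\ref{lem:est}(b) gives
\[
\|\tau\|^2=\Bigl\langle\tau,\sum_{w\neq u}B_{\ell,b}J_w\delta_w\Bigr\rangle\leq2\sqrt{N\eta}\,\|\tau\|^2 .
\]
Thus $\tau=0$.
\end{proof}

Now let $N\geq2$ and fix a node $u$. For $\delta\in\cU_{G-u}$ put $K\delta=\sum_{w\neq u}K_w\delta_w$. Let
\[
\cS\subseteq\operatorname{Hom}(\cU_u,\cO/\im J_u)
\]
be the space of all maps $K\delta$ taken modulo $\im J_u$. For a subspace $P\subseteq\cU_u$ put
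\[
Q(P)=\{\tau\in\cS:\tau|_P=0\}.
\]
The next lemma is the central step.

\begin{lemma}\label{lem:bond}
For generic $A$, the map $J_u$ is injective, and the following are equivalent for every subspace $P\subseteq\cU_u$ of codimension $m$:
\begin{enumerate}
\item[(i)] $\dim Q(P)\geq m-r$;
\item[(ii)] $P=\cU_u[e,h]$ for a bond $e$ of $u$ and a hyperplane $h\subset\bC^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Labels (a)--(f) refer to Lemma~\ref{lem:est}. Let $\Pi$ be the orthogonal projection onto $\im J_u$. By (a), $J_u$ is injective and $\Pi\preceq2J_uJ_u^*$. We identify $\cO/\im J_u$ with $\ker\Pi$, so that $\cS$ is the image of $\tK=(I-\Pi)K$. We write $\tK_w$ for the restriction of $\tK$ to $\cU_w$.

\emph{Step 1: a bounded parametrization of $\cS$.}
Let $\fk_w=\{\xi A_w:\xi\in\bC^{\rho\times\rho}\}$, in the convention for $(u,w)$, and put
\[
\fh=\fg_{G-u}(A)+\bigoplus_{w\neq u}\fk_w .
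\]
A matrix $\xi$ can be moved from $w$ to $u$, so $\fh\subseteq\ker\tK$. If $\delta\perp\fh$, then $\delta_wA_w^*=0$ for every $w$. From \eqref{eq:iso}, from \eqref{eq:jac} for $G-u$, and from (c), we get
\begin{equation}\label{eq:step1}
|K\delta|^2\geq(1-o(1))\|\delta\|^2,\qquad|\Pi K\delta|^2\leq2N\eta^2\|\delta\|^2\qquad(\delta\perp\fh).
\end{equation}
Hence $\ker\tK=\fh$, and $\tK$ has a right inverse $\Lambda:\cS\to\fh^\perp$ with $\|\Lambda\|\leq1+o(1)$.

\emph{Step 2: the subspaces in (ii).}
Let $e$ join $u$ to $v$ and let $b$ be a unit vector. Put
\[
B=B_{e,b}\in\operatorname{End}(\cU_u),\qquad W=\cU_v[e,\bar b],\qquad Q_0=\tK_vW .
\]
The subspaces in (ii) are exactly the kernels of such operators $B$. Moving $B$ across the bond gives $(\tK_v\delta)B=\tK_v(B_{e,\bar b}\delta)$. In particular, $Q_0\subseteq Q(\ker B)$.

We claim that $\fh\cap\cU_v=\fk_v$. The component of an element of $\fh$ at $w$ is a sum of one-leg operators applied to $A_w$. The operators at the two ends of a bond of $G-u$ are negative transposes of each other, up to scalars. If the components at all $w\neq v$ vanish, Lemma~\ref{lem:stab} makes all operators at those nodes scalar. So all operators at $v$ are scalar except the one on $e$, which proves the claim. Since $A_v$ has rank $r$ across $e$, the space $W\cap\fk_v=\{\xi A_v:\im\xi\subseteq\bC\bar b\}$ has dimension $r$. Therefore
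\begin{equation}\label{eq:Q0}
\dim Q_0=m-r ,
\end{equation}
and (ii) implies (i).

We record one more property. Let $\tau\in\cS$ be orthogonal to $Q_0$ and put $\delta=\Lambda\tau$. We have $(\tK_v\delta_v)B\in Q_0$. By \eqref{eq:iso} and (b), applied to the physical leg $e$ of $G-u$,
\begin{equation}\label{eq:gap}
|\tau B|^2=\Bigl\langle\tau,\sum_{w\neq u,v}(\tK_w\delta_w)B\Bigr\rangle\leq\sqrt{N\eta}\,\|\Lambda\|\,|\tau|^2\leq\tfrac12|\tau|^2 .
\end{equation}

\emph{Step 3: a subspace satisfying (i) is close to one in (ii).}
Assume (i). Put $Q=Q(P)$ and $q=\dim Q\geq m/2$. Let $X$ be the orthogonal projection onto $P^\perp$, which has rank $m$. For $\tau\in Q$ and $\delta=\Lambda\tau$,
\[
|\tau|^2=|\tau X|^2\leq|(K\delta)X|^2=\langle\delta,K^*R_XK\delta\rangle .
\]
By (f), $K^*R_XK$ differs from $\bigoplus_wX_w$ by at most $N\eta\sqrt m$ in Frobenius norm. Summing over an orthonormal basis of $Q$ gives
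\[
q\leq\|\Lambda\|^2\Bigl(q\max_w\|X_w\|+N\eta\sqrt{mq}\Bigr).
\]
Thus $\max_w\|X_w\|\geq1-o(1)$. If $w$ is not adjacent to $u$, then $\|X_w\|=1/r$. Each $X^{(e)}$ is positive semidefinite with trace one. Hence, for some bond $e$ of $u$, the matrix $X^{(e)}$ has a unit eigenvector $b$ with eigenvalue $1-t$, where $0\leq t=o(1)$. Define $v$, $B$, $W$ and $Q_0$ from $e$ and $b$ as in Step~2, and put $Z=X-B$. Then
\begin{equation}\label{eq:t}
\tr(XB)=m(1-t),\qquad\|Z\|_F^2=2mt,\qquad\tr Z=0 .
\end{equation}
It remains to prove that $t=0$.

\emph{Step 4: the error $Z$ is contracted.}
For $Y\in\operatorname{End}(\cU_u)$, let $\cE(Y)=\Lambda^*\tK^*R_Y\tK\Lambda$ be the compression of $R_Y$ to $\cS$. We show that
\begin{equation}\label{eq:contract}
\|\cE(Z)\|_F^2\leq o(1)\,mt .
\end{equation}
Write
\[
Z=\bigl[BX(I-B)+(I-B)XB\bigr]+(I-B)X(I-B)-B(I-X)B .
\]
The bracket contributes nothing to $Z^{(f)}$, for any bond $f$ of $u$. For $f\neq e$ this is because its partial trace over $e$ vanishes. For $f=e$ it is because $b$ is an eigenvector of $X^{(e)}$. The matrices $(I-B)X(I-B)$ and $B(I-X)B$ are positive semidefinite with trace $mt$. Therefore $\|Z^{(f)}\|_F\leq2t$. Since $\tr Z=0$, we have $Z_w=0$ when $w$ is not adjacent to $u$. Now (f) gives
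\[
\|K^*R_ZK\|_F\leq2t\sqrt{\Delta m}+N\eta\sqrt{2mt}\leq o(1)\sqrt{mt}.
\]
Left multiplication by $\Pi$ commutes with $R_Z$. With $C=\Pi K\Lambda$, it follows that
\[
\cE(Z)=\Lambda^*K^*R_ZK\Lambda-C^*R_ZC .
\]
By \eqref{eq:step1}, $\|C\|\leq2\sqrt N\eta$. By (e), $\|R_ZK\|_F^2\leq2N\|Z\|_F^2$. Hence
\[
\|C^*R_ZC\|_F\leq\|C\|\,\|R_ZK\|_F\,\|\Lambda\|\leq4N\eta\|Z\|_F ,
\]
and \eqref{eq:contract} follows.

\emph{Step 5: the error vanishes.}
We first compare $Q$ and $Q_0$ as in the Davis--Kahan theorem \cite{DK}. Let $\pi$ and $\pi_0$ be the orthogonal projections of $\cS$ onto them. The self-adjoint operator $\cE(B)$ is the identity on $Q_0$, and by \eqref{eq:gap} it has norm at most $1/2$ on the orthogonal complement. For $\tau\in Q$ we have $\cE(X)\tau=\tau$, so
\[
|\cE(Z)\tau|=|(I-\cE(B))\tau|\geq\tfrac12|(I-\pi_0)\tau| .
\]
Summing squares over an orthonormal basis of $Q$ gives $q-\tr(\pi\pi_0)\leq4\|\cE(Z)\|_F^2$. The operator $\cE(I-X)$ lies between $0$ and $I$ and vanishes on $Q$, so $\cE(I-X)\preceq I-\pi$. By (i) and \eqref{eq:Q0} we have $\dim Q_0\leq q$. Together with \eqref{eq:contract}, these facts give
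\begin{equation}\label{eq:upper}
\tr\bigl(\pi_0\,\cE(I-X)\bigr)\leq\dim Q_0-\tr(\pi\pi_0)\leq o(1)\,mt .
\end{equation}

Next we bound the same trace from below. Split off the leg $e$ in both $\cU_u$ and $\cU_v$. For $c\in\bC^r$ and a tensor $y$ on the other legs of $v$, we have $\tK_v(\bar c\otimes y)=c^*\otimes T_y$, where the matrix $T_y$ does not depend on $c$. Put $\Gamma=D^{-1}\sum_yT_y^*T_y$, summing over an orthonormal basis. By (d) and (e),
\[
I_r\otimes\Gamma=D^{-1}\sum_{\delta}(K_v\delta)^*(I-\Pi)(K_v\delta)\succeq(1-\eta-2\eta^2)I\succeq\tfrac12I .
\]
By (a) for $G-u$, the restriction $M=\tK_v|_W$ satisfies $MM^*\preceq2\pi_0$. Therefore
\begin{align*}
2\tr\bigl(\pi_0\,\cE(I-X)\bigr)&\geq\sum_y\bigl|\tK_v(\bar b\otimes y)(I-X)\bigr|^2
=\tr\bigl((bb^*\otimes\Gamma)(I-X)\bigr)\\
&\geq\tfrac12\tr\bigl(B(I-X)\bigr)=\tfrac12mt .
\end{align*}
For large $r$ this is compatible with \eqref{eq:upper} only if $t=0$. By \eqref{eq:t}, $X=B$, which is (ii).
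\end{proof}

The subspaces in (ii) determine the tensor factorization.

\begin{lemma}\label{lem:linear}
Let $u$ and $u'$ be nodes of degree $\Delta$, possibly in different diagrams, with the same physical legs. Let $g:\cU_{u'}\to\cU_u$ be an isomorphism that commutes with all operators on these legs. Suppose that $g$ maps every subspace $\cU_{u'}[e',h']$, with $e'$ a bond and $h'$ a hyperplane, to a subspace of the same form in $\cU_u$. Then, for some bijection between the bonds of $u'$ and those of $u$, the map $g$ is a tensor product of invertible matrices on the bonds and the identity on the physical legs.
\end{lemma}

\begin{proof}
Passing to annihilators, $f=(g^\top)^{-1}$ maps each $\cU_{u'}[e',\beta']$ to some $\cU_u[e,\beta]$. Two distinct subspaces of this form have zero intersection exactly when they belong to the same bond. So $e$ depends only on $e'$, and $e'\mapsto e$ is a bijection.

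Fix $e'$ and a basis $\beta'_1,\dots,\beta'_r$. Write $f(\beta'_i\otimes y)=\beta_i\otimes f_i(y)$. Since $f$ is invertible, the $\beta_i$ form a basis. For some fixed $\beta=\sum_ic_i\beta_i$, all tensors $f(\sum_i\beta'_i\otimes y)=\sum_i\beta_i\otimes f_i(y)$ lie in $\cU_u[e,\beta]$. Thus $f_i=c_if_0$ for one map $f_0$, and $f$ splits off a matrix acting on $e'$. This holds for every bond. The commutation hypothesis says that $g$ splits off the identity on the physical legs. A tensor that has rank one across each of its factors is a product, which proves the lemma.
\end{proof}

\subsection{Proof of the identifiability theorem}

We first compare two representations that are both generic. The factor $r^{|E|/2}$ does not affect the subspaces above, and from now on we omit it from $J_u$.

\begin{proposition}\label{prop:generic}
Let $G$ and $G'$ have the same order and satisfy Assumption~\ref{asp}, possibly with different numbers of nodes, and let all $n_i=r$. There are nonempty Zariski open sets $\Omega\subseteq\cU_G$ and $\Omega'\subseteq\cU_{G'}$ such that any $A\in\Omega$ and $A'\in\Omega'$ with $\varphi_G(A)=\varphi_{G'}(A')$ give equivalent representations.
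\end{proposition}

\begin{proof}
We use induction on the number of nodes of $G$. A reduced diagram has one node exactly when its order is $\Delta$, and that case is trivial. So assume that both diagrams have at least two nodes. If $\cX_G\not\subseteq\cX_{G'}$, the choice $\Omega=\varphi_G^{-1}(\cO\setminus\cX_{G'})$ makes the statement vacuous. By symmetry, we may assume that $\cX_G=\cX_{G'}=:\cX$.

Let $u$ and $u'$ carry the first physical leg. Choose $\Omega$ so that $\ker J=\fg_G(A)$, the conclusions of Lemmas~\ref{lem:node} and~\ref{lem:bond} hold, and $\varphi_G(A)$ is a smooth point of $\cX$ with tangent space $\im J$. The last condition can be met by generic smoothness. Choose $\Omega'$ in the same way. Call $(A,A')\in\Omega\times\Omega'$ a \emph{matching pair} if the two tensors agree. For such a pair $\im J=\im J'$, so Lemma~\ref{lem:node} gives
\begin{equation}\label{eq:L}
\im J_u=\im J'_{u'}=:L .
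\end{equation}

Suppose that a physical leg of $u$ is attached to $x'$ in $G'$. Lemma~\ref{lem:node} also gives $\im J'_{x'}=L$. If $x'\neq u'$, every element of $\cU_{u'}$ is then the $u'$-component of a vector in $\ker J'=\fg_{G'}(A')$. This is impossible, because those components span at most $\Delta r^2<D$ dimensions. By symmetry, $u$ and $u'$ have the same physical legs.

Let $\cY$ be the closure of the image of the rational map $A\mapsto\im J_u$ in the Grassmannian of $D$-planes in $\cO$, and define $\cY'$ likewise. The set $\varphi_{G'}(\Omega')$ contains a dense open subset of $\cX$. So a generic $A$ belongs to a matching pair, and \eqref{eq:L} gives $\cY\subseteq\cY'$. By symmetry, $\cY=\cY'$. Using generic smoothness again, shrink $\Omega$ and $\Omega'$ so that both rational maps take values in the smooth locus of $\cY$ and have differentials onto its tangent spaces.

For a matching pair, define an isomorphism $g:\cU_{u'}\to\cU_u$ by $J'_{u'}=J_ug$. It commutes with operators on the physical legs of $u$, because $J_u$ and $J'_{u'}$ do. The derivative of $A\mapsto\im J_u$ in the direction $\delta$ is the element of $\operatorname{Hom}(L,\cO/L)$ that sends $J_ua$ to $(K\delta)a$ modulo $L$. Hence
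\[
\cS=(T_L\cY)\circ J_u,\qquad\cS'=(T_L\cY)\circ J'_{u'}=\cS\circ g .
\]
In particular $\dim Q'(P')=\dim Q(gP')$ for every $P'\subseteq\cU_{u'}$. Apply Lemma~\ref{lem:bond}, first (ii)$\Rightarrow$(i) in $G'$ and then (i)$\Rightarrow$(ii) in $G$. It shows that $g$ satisfies the hypotheses of Lemma~\ref{lem:linear}.

Use the resulting bijection of bonds to identify the physical legs of $H=G-u$ and $H'=G'-u'$. Apply the gauge transformation on the bonds of $u$ that replaces $A_u$ by $g^{-1}A_u$, and call the new cores $\widetilde A$. The new map $J_u$ equals $J'_{u'}$. This map is injective, and it is the identity on the physical legs of $u$ tensored with the contraction of the other cores. Therefore
\[
\widetilde A_u=A'_{u'},\qquad\varphi_H(\widetilde A|_H)=\varphi_{H'}(A'|_{H'}).
\]
Here $\widetilde A|_H=\gamma\cdot A|_H$, where $\gamma$ is a tuple of invertible matrices on the physical legs of $H$.

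There are finitely many bijections of bonds. Shrink $\Omega$ and $\Omega'$ once more so that, for each bijection, $A|_H$ and $A'|_{H'}$ lie in the open sets provided by the induction hypothesis for $(H,H')$. Consider the tuples $\gamma'$ of invertible matrices for which $\gamma'\gamma\cdot A|_H$ lies in the first open set, and those for which $\gamma'\cdot A'|_{H'}$ lies in the second. Both form nonempty open subsets of an irreducible group, so some $\gamma'$ has both properties. The two transformed representations are equivalent by induction. The action of $\gamma'$ commutes with equivalences, so $(H,\widetilde A|_H)$ and $(H',A'|_{H'})$ are equivalent. Sending $u$ to $u'$ extends this to an equivalence of the full networks.
\end{proof}

To allow arbitrary competing cores, we use Popov's theorem \cite{Popov} in the following form. If a connected semisimple complex group acts linearly on a finite-dimensional vector space with finite generic stabilizer, then generic orbits are closed.

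\begin{lemma}\label{lem:closed}
Under Assumption~\ref{asp} with all $n_i=r$, the gauge orbit of a generic $A$ is closed.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stab}, Popov's theorem applies to $\mathrm{SL}_r^{E}$ acting on $\cU_G$ and to $\mathrm{SL}_r^\Delta$ acting on each $\cU_v$. Invariants separate closed orbits. So for each $v$ there is a homogeneous $\mathrm{SL}_r^\Delta$-invariant $f_v$ of positive degree with $f_v(A_v)\neq0$. Suppose that a sequence of gauge transforms of $A$ converges. Evaluating $f_v$ shows that the scalars applied at $v$ stay bounded. Their product over $v$ is one, so along a subsequence they converge to nonzero limits with product one. The $\mathrm{SL}_r^E$-transforms of $A$ then converge too, and their limit lies in the closed orbit $\mathrm{SL}_r^E\cdot A$. The gauge orbit is thus closed in the Euclidean topology. Being constructible, it is Zariski closed.
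\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let all $n_i=r$. There are finitely many diagrams $G'$ up to isomorphism, so we may treat them one at a time. If $\cX_G\not\subseteq\cX_{G'}$, a generic $\varphi_G(A)$ has no representation on $G'$. Assume that $\cX_G\subseteq\cX_{G'}$. By \eqref{eq:dim},
\begin{equation}\label{eq:big}
\dim\cX_{G'}\geq ND-N\Delta r^2>ND-r^3/2 .
\end{equation}
If $G'$ had fewer than $N$ nodes or a node of degree less than $\Delta$, counting entries would give $\dim\cX_{G'}\leq ND-D/2$. The same bound holds if $G'$ violates \eqref{eq:reduced}, since we can merge the offending set into one node. If none of this happens and $G'$ has two parallel bonds, then $\Delta\geq5$. The group $\mathrm{GL}_{r^2}$ acts on this pair of bonds without changing the tensor, and it acts freely on generic cores. This would give $\dim\cX_{G'}\leq ND-r^4$. All these cases contradict \eqref{eq:big}.

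So $G'$ is reduced and has $N$ nodes. Both diagrams have $(N\Delta-d)/2$ bonds, and \eqref{eq:dim} gives $\cX_G=\cX_{G'}=:\cX$. Take $\Omega$ and $\Omega'$ from Proposition~\ref{prop:generic}. Let $A\in\Omega$ be generic and put $T=\varphi_G(A)$. Every component of the fiber $\varphi_{G'}^{-1}(T)$ has dimension at least $\dim\cU_{G'}-\dim\cX$. Since $T$ is generic in $\cX$, the intersection of this fiber with the proper closed set $\cU_{G'}\setminus\Omega'$ is empty or has smaller dimension. So the points of $\Omega'$ are dense in the fiber. By Proposition~\ref{prop:generic}, they lie in the images of the gauge orbit of $A$ under the finitely many isomorphisms $G\to G'$. The union of these images is closed by Lemma~\ref{lem:closed}, and hence contains the whole fiber.

Now let $n_i\geq r$. Restrict each physical index to its first $r$ values. The restricted cores of $A$ are generic. By the case just proved, after an equivalence we may assume that $G'=G$ and that $A$ and $A'$ have the same restrictions. In particular, their hidden cores agree. For any other node $u$, let the physical indices at $u$ take all their values and keep the others restricted. The resulting subtensor is the contraction of the full core at $u$ with the restricted cores of $G-u$. This contraction is injective in the core at $u$, because $J_u$ is injective for the restricted network. Hence $A'_u=A_u$.
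\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If \eqref{eq:reduced} holds, then $G$ is reduced and Theorem~\ref{thm:main} applies. Otherwise, merging a set $S$ with $|S|\geq2$ and $\partial S\leq\Delta$ gives a representation of the same tensor with fewer nodes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
For a set $S$ of gates, $\partial S$ is twice the total number of maximal runs of consecutive gates of $S$ along the qudit lines. If $|S|\geq2$ and $\partial S\leq4$, then all gates of $S$ act on the same two qudits and form one run on each. Two of them are then joined by two wires, which is excluded. So the diagram is reduced.

The group $\mathrm U(r^2)^N$ is a connected real analytic manifold and is Zariski dense in $\cU_G$. Every proper algebraic subset of $\cU_G$ therefore has Haar measure zero. Theorem~\ref{thm:main} now applies to all competing circuits without an idle qudit. If a competing circuit left a qudit idle, the unitary would commute with all operators on that qudit. This is an algebraic condition on the given gates. It fails when one gate acts nontrivially on that qudit and the others are identities, so it has probability zero.
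\end{proof}

\section{Conclusion and Discussions}\label{sec:conclusion}

For reduced diagrams in the range of Assumption~\ref{asp}, hiding nodes causes no loss of information: a generic tensor determines its smallest network up to gauge. This holds even when the tensor has four indices and its matricization ranks reveal nothing.

The results have several limits. First, the threshold $r_0(\Delta)$ coming from the proof is large, and the exponent $1/(10\Delta)$ is not optimized. For fixed $d$ and $n_i=r$, some polynomial bound on $N$ is necessary, since uniqueness forces $N=O(r^{d-\Delta})$ by a parameter count. Second, Lemma~\ref{lem:bond} uses that all degrees are equal and all bond dimensions are equal, and we do not prove a version for mixed degrees or dimensions. Third, Theorem~\ref{thm:jac} controls only infinitesimal perturbations. Finally, the proof uses tangent spaces of a variety that is not known in advance. Whether the hidden network can be found from the entries of the tensor in time polynomial in $r$ remains open.

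\appendix

\section{Deferred Proofs}\label{sec:deferred}

\subsection{A norm bound for doubled networks}

We combine two known methods. The first is the iterated noncommutative Khintchine inequality \cite{HP,BLNV}. The second is the expansion of moments of a random tensor network over permutations \cite{Hayden,Hastings}. The first gives the right power of $r$, and the second lets the number of nodes grow polynomially in $r$.

In this subsection the diagram may have arbitrary degrees. All legs have dimension $r$, and $A$ is Gaussian. The expression $\langle\Phi(a'),\Phi(a)\rangle$ has two \emph{slots} at each node $z$: a ket slot for $a_z$ and a bra slot for $a'_z$. Declare some slots \emph{open}, and divide these into row slots and column slots. Fill every other slot with the corresponding $A_z$. Inserting standard basis tensors in the open slots defines a random matrix $F$. Let $U_0$ be the set of nodes with an open slot. Let $h$ be the sum, over the open slots, of the degrees of their nodes.

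For $U\supseteq U_0$, define $F_U$ by replacing $A_zA_z^*$ with its mean $r^{-\deg z}I$ when $z\notin U$, and with $A_zA_z^*-r^{-\deg z}I$ when $z\in U\setminus U_0$. Here cores are regarded as vectors. Then $F=\sum_{U\supseteq U_0}F_U$.

Replacing $A_zA_z^*$ by its mean is the same as deleting $z$ from the diagram. Indeed, each bond of $z$ loses its normalizing factor $r$, each physical leg of $z$ closes into a loop of value $r$, and these cancel $r^{-\deg z}$. So $F_U$ is a contraction along the \emph{double} of $U$. The vertices of the double are the slots of $U$. Its edges are a ket copy and a bra copy of each bond inside $U$, and one edge between the two slots of $z$ for each leg of $z$ counted in $\partial U$. Let $\kappa(U)$ be $\partial U$ plus the minimum size of a cut of the double that separates the row slots from the column slots.

\begin{lemma}\label{lem:norm}
Let $\kappa=2\Delta+1$ and $\theta=1/(4\kappa)$. Suppose that the diagram has at most $r^\theta+1$ nodes and that each connected component has a physical leg. If $\kappa(U)\geq\kappa$ for all $U\supsetneq U_0$, then
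\[
\|F-F_{U_0}\|\leq r^{(h-\kappa)/2+1/4}
\]
with probability at least $1-C_\Delta r^{-2}$. If also $\kappa(U_0)\geq\kappa$, the same statement holds for $F$ itself.
\end{lemma}

\begin{proof}
Let $M$ be $F-F_{U_0}$ in the first case and $F$ in the second. Put $p=4\kappa+8$, and let $\|\cdot\|_{2p}$ be the Schatten norm.

\emph{Step 1: the power of $r$.}
We show that for all $r$,
\begin{equation}\label{eq:crude}
\bE\|M\|_{2p}^{2p}\leq C\,r^{ph-(p-1)\kappa},
\end{equation}
where $C$ depends on $p$ and the diagram but not on $r$. It is enough to treat one summand $F_U$ of $M$.

Let $\widehat A_z$ be an independent copy of $A_z$. The vectors $A_z^\pm=(A_z\pm\widehat A_z)/\sqrt2$ are independent copies of $A_z$, and
\[
A_zA_z^*-r^{-\deg z}I=2\,\bE\bigl[A_z^+(A_z^-)^*\bigm|A_z\bigr].
\]
By Jensen's inequality, at the cost of a constant factor we may assume that all filled slots of the double contain independent Gaussians. The noncommutative Khintchine inequality \cite[\S9.8]{Pisier} states that, for independent standard Gaussians $g_i$ and fixed matrices $M_i$,
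\[
\bE\Bigl\|\sum_ig_iM_i\Bigr\|_{2p}^{2p}\leq C_p\Bigl(\tr\Bigl(\sum_iM_iM_i^*\Bigr)^p+\tr\Bigl(\sum_iM_i^*M_i\Bigr)^p\Bigr).
\]
The two traces are the $2p$-th powers of the Schatten norms obtained by making $i$ a column index or a row index. Apply this to each filled slot in turn. We are left with finitely many deterministic matrices, one for each cut of the double separating row slots from column slots.

Let $U$ contain $k$ bonds, so that the double has $k'=2k+\partial U$ edges. For a cut of size $c$, the deterministic matrix is a tensor product of $c$ identity matrices and $k'-c$ vectors of norm $\sqrt r$. It is multiplied by $r^k$ from the normalization of $\Phi$, and by $r^{-(2k'-h)/2}$ from the variances. So it has $r^c$ nonzero singular values, each with square $r^{h-\partial U-c}$. Its contribution is
\[
r^{p(h-\partial U-c)+c}\leq r^{ph-(p-1)\kappa(U)} ,
\]
which proves \eqref{eq:crude}.

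\emph{Step 2: expansion over permutations.}
The expression $\tr(FF^*)^p$ contains $2p$ copies of the doubled network. In each copy, each node has one unconjugated and one conjugated slot. Matrix multiplication joins each open slot to a slot of the opposite kind at the same node. Wick's formula pairs the filled slots in the same way. Thus each term of $\bE\tr(FF^*)^p$ is described by permutations $\sigma_z\in S_{2p}$, where the unconjugated slot of $z$ in copy $j$ is joined to the conjugated slot of $z$ in copy $\sigma_z(j)$.

Let $|\sigma|$ be $2p$ minus the number of cycles of $\sigma$. A bond $zz'$ produces $2p-|\sigma_z^{-1}\sigma_{z'}|$ closed index loops, and a physical leg at $z$ produces $2p-|\sigma_z|$. The normalization contributes $r^{2p|E|}$ and the variances contribute $r^{ph-2p(2|E|+d)}$. The term therefore equals $r^{ph-\mathcal H(\sigma)}$, where
\[
\mathcal H(\sigma)=\sum_{\text{bonds }zz'}|\sigma_z^{-1}\sigma_{z'}|+\sum_z\#\{\text{physical legs at }z\}\,|\sigma_z| .
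\]
Replacing $F$ by $F_{U_0}$ in copy $j$ keeps exactly the terms with $\sigma_z(j)=j$ for all $z\notin U_0$. By inclusion and exclusion, the moment of $F-F_{U_0}$ keeps exactly the terms for which there is no such $j$. In either case,
\[
\bE\|M\|_{2p}^{2p}=\sum_{\sigma\in\Sigma}r^{ph-\mathcal H(\sigma)}
\]
for a set $\Sigma$ that does not depend on $r$. All terms are positive. Keeping the diagram fixed and letting $r\to\infty$ in \eqref{eq:crude}, we conclude that $\mathcal H(\sigma)\geq(p-1)\kappa$ for every $\sigma\in\Sigma$.

\emph{Step 3: summation.}
Return to the given $r$. Join all physical legs to a new root that carries the identity permutation. The resulting graph is connected, so it has a spanning tree. The tuple $\sigma$ is determined by the permutations $\sigma_z^{-1}\sigma_{z'}$ along the edges of this tree. Hence
\[
\sum_\sigma r^{-\theta\mathcal H(\sigma)}\leq\Bigl(\sum_{\pi\in S_{2p}}r^{-\theta|\pi|}\Bigr)^{|V|}
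=\prod_{j=1}^{2p-1}(1+jr^{-\theta})^{|V|}\leq e^{4p^2}.
\]
Combining this with Step~2 gives $\bE\|M\|_{2p}^{2p}\leq e^{4p^2}r^{ph-(1-\theta)(p-1)\kappa}$. By Markov's inequality, the stated bound fails with probability at most $e^{4p^2}r^{\kappa-p/4}=e^{4p^2}r^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

In a reduced diagram each component has at least $\Delta$ physical legs. Also $1/(10\Delta)\leq\theta$. To apply Lemma~\ref{lem:norm}, it remains to bound $\kappa(U)$.

For $S\subseteq U$, let $\alpha(S)$ count the bonds between $S$ and $U\setminus S$, and let $\beta(S)$ count the legs at $S$ that contribute to $\partial U$. Then $\partial S=\alpha(S)+\beta(S)$. Given a cut of the double, let $S_1$ and $S_2$ be the sets of nodes whose ket slot and whose bra slot, respectively, lie on the row side. The size of the cut is
\[
c=\alpha(S_1)+\alpha(S_2)+\beta(S_1\setminus S_2)+\beta(S_2\setminus S_1).
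\]
Checking one bond at a time shows that $\alpha(S_1)+\alpha(S_2)$ is at least $\alpha(S_1\cup S_2)+\alpha(S_1\cap S_2)$, and also at least $\alpha(S_1\setminus S_2)+\alpha(S_2\setminus S_1)$. Since $\beta$ is additive,
\begin{align}
\partial U+c&\geq\partial(S_1\cup S_2)+\partial\bigl(U\setminus(S_1\cap S_2)\bigr),\label{eq:sub}\\
c&\geq\partial(S_1\setminus S_2)+\partial(S_2\setminus S_1).\label{eq:posi}
\end{align}

Consider a reduced diagram with $s$ open slots, including at least one row slot and one column slot. The two sets on the right of \eqref{eq:sub} cover $U$. The first contains every node with a row slot, and the second contains every node with a column slot. By \eqref{eq:reduced}, the right side is at least $2\Delta+1$ unless both sets are singletons. In that case $U=U_0$ and all row slots belong to one node. Lemma~\ref{lem:norm} therefore gives, with the stated probability,
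\begin{align}
\|F-F_{U_0}\|&\leq\eta D^{s/2-1},\label{eq:F1}\\
\|F\|&\leq\eta D^{s/2-1}\quad\text{if the row slots involve two nodes.}\label{eq:F2}
\end{align}
Recall that $F_{U_0}$ is computed in the network consisting of $U_0$ alone.

\emph{(a)} Take the bra slot of $w$ as the row slot and the ket slot of $x$ as the column slot. For $w=x$ we have $F_{U_0}=I$. For $w\neq x$, the matrix $F_{U_0}$ represents the form $\rho\tr\bigl((\delta A_x)^*A_w\delta'\bigr)$. Apply \eqref{eq:F1}.

\emph{(b)} To obtain uniformity in $b$ we bound a partial transpose, a device used for random quantum channels in \cite{Montanaro}. Let $\ell$ be attached to $v\neq w$. Turn $\ell$ into a bond ending at a new node $z$ of degree one. Each component still has a physical leg. Take the ket slot of $z$ and the bra slot of $w$ as row slots. Take the bra slot of $z$ and the ket slot of $w$ as column slots. Then $h=2\Delta+2$.

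Let $U\supseteq\{z,w\}$. If $v\notin U$, then $\partial U\geq\Delta+1$. If $v\in U$, then $U\setminus\{z\}$ has at least two nodes, so $\partial U=\partial(U\setminus\{z\})-1\geq\Delta$. For any admissible cut, $S_1\setminus S_2$ contains $z$ and so has $\partial\geq1$. The set $S_2\setminus S_1$ contains $w$ but not $z$, and so has $\partial\geq\Delta$. By \eqref{eq:posi}, $\kappa(U)\geq2\Delta+1$ for every $U$. Lemma~\ref{lem:norm} gives $\|F\|\leq r^{3/4}$. Insert $\bar b$ in both slots of $z$ and a unit tensor $\delta$ in both slots of $w$. This evaluates $F$ between two unit vectors, and the value is $r\|B_{\ell,b}J_w\delta\|^2$. Part (b) follows.

\emph{(c)} Take both slots of $u$ as row slots and the ket slot of $w$ as the column slot. With $a$ and $a'$ in the ket and bra slots of $u$, the value of $F_{U_0}$ is $\rho\tr(a'^*a\,\delta A_w^*)=0$. Apply \eqref{eq:F1} with $s=3$.

\emph{(d)} Take the bra slot of $u$ and the ket slot of $w$ as row slots, and the ket slot of $u$ as the column slot. The matrix in (d) is $F^*F$. Apply \eqref{eq:F2} with $s=3$.

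\emph{(e)} Summing over an orthonormal basis of $\cU_w$ inserts $I$, which is $D$ times the mean of $A_wA_w^*$. So the sum equals $D$ times the matrix $J_u^*J_u$ of $G-w$. Apply (a) to $G-w$.

\emph{(f)} Take the bra slot of $w$ and the ket slot of $x$ as row slots, and both slots of $u$ as column slots. Then $D^{-1}F$ is the matrix of the map $Z\mapsto K_w^*R_ZK_x$. For $w\neq x$, apply \eqref{eq:F2} with $s=4$. For $w=x$, the network on $\{u,w\}$ gives the form
\[
D^{-1}\rho\sum_a\tr\bigl(\delta^*a^*\,Z(a)\,\delta'\bigr)=\langle\delta,Z_w\delta'\rangle,
\]
where $a$ runs over the standard basis of $\cU_u$. Apply \eqref{eq:F1}.

For $G$ and all diagrams $G-u$ together, we have used Lemma~\ref{lem:norm} $O_\Delta(N^3)$ times. The total failure probability is $O_\Delta(N^3r^{-2})$, which is at most $1/r$ for large $r$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

The kernel of $(\xi_\ell)\mapsto\sum_\ell\xi_\ell\cdot a$ always contains the space $\mathfrak z$ of scalar tuples with sum zero. By semicontinuity, it suffices to find one $a$ for which the kernel equals $\mathfrak z$. Let $a_0=\sum_{i=1}^re_i^{\otimes\Delta}$, where the $e_i$ are the standard basis vectors, and let $a_1$ be the tensor with all entries equal to one. Suppose that the kernel is larger than $\mathfrak z$ for every $a=a_0+\varepsilon a_1$. Choose unit kernel vectors $\xi(\varepsilon)\perp\mathfrak z$, and let $\xi$ be a limit of these along a sequence of nonzero $\varepsilon\to0$.

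We have $\sum_\ell\xi_\ell\cdot a_0=0$. Consider the entry with index $j$ on the leg $\ell$ and index $i\neq j$ on all other legs. Since $\Delta\geq3$, this entry equals $\xi_\ell(j,i)$. So every $\xi_\ell$ is diagonal.

At a position $(i_1,\dots,i_\Delta)$ with pairwise distinct indices, $\sum_\ell\xi_\ell(\varepsilon)\cdot a_0$ vanishes. Hence $\sum_\ell\xi_\ell(\varepsilon)\cdot a_1$ vanishes there too. In the limit, $\sum_\ell\xi_\ell(i_\ell,i_\ell)=0$ at all such positions. Since $r>\Delta$, changing one index at a time shows that every $\xi_\ell$ is scalar. Thus $\xi\in\mathfrak z$, although $\xi$ is a unit vector orthogonal to $\mathfrak z$. This contradiction proves the first assertion. If $a$ had rank less than $r$ across a leg, a nonscalar matrix on that leg would annihilate it, which proves the second. \qed

\end{document}
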